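# Single-Node Neural-PI Control of Networks with Linear Passive Nodes: Sharp Rate and Accuracy Limits for Monotone Edge Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a monotone neural-PI controller can bring a network to output agreement when it acts at one node only and the nodes may be undamped. The nodes are linear with uncertain inertia, damping and load, and all feedback laws have slopes between fixed positive bounds. Let $\lambda(a)$ be the exponential rate that a design guarantees, over bounded operating points and initial errors, until the error falls to $a$. We prove that every design satisfies
$$\int_0^{a_0}\sqrt{\lambda(a)}\,\frac{da}{a}\le C,$$
provided that the graph is not a path controlled from one end and the range of inertias is wide enough. This constraint is sharp. Explicit edge laws attain, up to a constant factor, every positive nondecreasing rate function $\lambda$ for which the integral is finite and $\lambda(a)/a$ is nonincreasing. Under the same hypotheses, the best accuracy of ReLU edge laws of width $d$ is $\Theta(1/d)$, and their best rate at accuracy of that order is $\Theta(1/\log^2 d)$. Linear edge laws cannot guarantee convergence, and smooth laws guarantee only the rate $O(a^2)$. The constants depend on the graph and the parameter bounds.

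## I. Introduction

Many networked systems consist of passive nodes that exchange flows along edges and must agree on a common output. Cui, Jiang, Zhang and Shi [1] showed that agreement is guaranteed when the proportional, integral and edge feedback laws are monotone. They parameterize these laws by ReLU networks and report lower transient costs than those of linear controllers. Their theorem assumes that every node is strictly passive and has its own controller. The multivariable extension [2] also assumes strict passivity.

If only one node dissipates energy, every oscillation in the network has to reach that node in order to decay. For linear edges the obstruction is well understood. Convergence is equivalent to an observability condition [3], [4], and Koerts et al. [5] characterize the sets of damped nodes that work for all parameter values through graph colorings related to zero forcing. At a branching of the graph, two branches can oscillate against each other while the damped node stays at rest.

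Nonlinear edges can prevent this cancellation. Cuneo and Eckmann [6] showed that pairwise inequivalent polynomial springs make a connected network controllable from one node, in the Lie bracket sense. This criterion does not provide a decay rate. Exponential mixing for networks with heat baths is proved in [7], under a graph condition that, for a single bath, allows only a chain driven from one end. This leaves the following question: *What convergence rate can the best monotone edge laws guarantee with one controlled node, and how many neurons does it take?*

**Contributions.** We answer this question up to constant factors for a fixed graph with linear nodes, feedback slopes between fixed positive bounds, and bounded operating points and initial errors. Write $\lambda(a)$ for the exponential rate guaranteed down to error $a$.

1) We prove that every design satisfies $\int_0^{a_0}\sqrt{\lambda(a)}\,da/a\le C$ (Theorem 1). The graph can be any connected graph other than a path controlled from an end. The inertia range must be wide enough, and the edge offsets are chosen adversarially. Under these conditions, no choice of monotone laws gives uniform exponential convergence.

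2) We construct edge laws that attain every regular rate function allowed by this inequality, up to a constant factor (Theorem 2). They work on every connected graph and use no knowledge of the node parameters.

3) Under the conditions of 1), we show that accuracy $a$ takes $\Theta(1/a)$ neurons per edge in the architecture of [1], and that the optimal rate is $\Theta(1/\log^2(1/a))$ (Corollary 1). Further neurons improve the rate by at most a constant factor.

We are not aware of earlier bounds, in either direction, on the best rate over nonlinear edge laws. Three ingredients come from earlier work. The use of inequivalent nonlinearities on different edges is from [6]. Our laws are lacunary series of Weierstrass type [8]. The lower bound uses the principle that a Lipschitz function is nearly affine where its slope is nearly maximal, which is familiar from quantitative differentiation [9].

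Section II describes the model and Section III defines the guaranteed rate. Section IV proves the limits, Section V gives the matching designs, and Section VI concludes.

## II. Preliminaries and Background

### A. Notations and preliminaries

We write $\mathbf 1$ for the all-ones vector, $e_i$ for a coordinate vector, and $|\cdot|$ for the Euclidean norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the graph and the bounds $\Lambda,\Gamma$ introduced below. They may change from line to line.

We use one standard fact about M-matrices: an irreducible symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise positive inverse [10, Ch. 6].

### B. Networked system model

Let $\mathcal G$ be a simple connected graph with $n\ge2$ nodes, $m$ edges and incidence matrix $E$. Node $n$, called the *root*, is the only controlled node. We call $\mathcal G$ *branching* unless it is a path with the root at one end.

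*1) Node dynamics.* Node $i$ has inertia $M_i>0$, damping $D_i\ge0$ and a constant load $P_i$. With $\bar y$ the desired output,
$$M_i\dot y_i=-D_i(y_i-\bar y)-P_i+u_i. \tag{1}$$
The nodes in both case studies of [1] have this form with $D_i>0$. For $D_i=0$ the node is lossless, and it is still maximal equilibrium-independent passive in the sense of [11]. We write $M$ and $D$ for the corresponding diagonal matrices.

*2) Edge dynamics and interconnection.* With edge laws $\psi=(\psi_l)$ acting componentwise,
$$\dot\eta=E^\top y,\qquad u=-E\psi(\eta)+e_nw. \tag{2}$$
The initial edge state is any vector in $\mathbb R^m$.

*3) Controller.* The root applies the generalized PI law of [1],
$$w=p(\bar y-y_n)+r(s),\qquad \dot s=\bar y-y_n. \tag{3}$$

Fix $\Lambda\ge2$. A *design* is a choice of functions $p,r,\psi_1,\dots,\psi_m$ on $\mathbb R$ that vanish at the origin and have all difference quotients in $[1/\Lambda,\Lambda]$.

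A design has *width* $d$ if each $\psi_l$ is piecewise linear with at most $d-1$ kinks on each side of the origin, and possibly one at the origin. These are the functions represented by the monotone ReLU network of [1, Theorem 4] with parameter $d$.

**Example 1 (Two followers).** Attach nodes 1 and 2 to the root by linear edges with slopes $\kappa_1,\kappa_2$. Let $D=0$, $P=0$, $M_1=\kappa_1$ and $M_2=\kappa_2$. For any $p$ and $r$, there is a solution with
$$y(t)=\bar y\mathbf 1+(1/\kappa_1,\,-1/\kappa_2,\,0)^\top\cos t .$$
The two edge forces cancel at the root, so the controller never reacts.

## III. Problem Formulation

### A. Error dynamics

The pair $(\eta,s)$ stays in the affine space $\{(\eta(0)+E^\top x,\ s(0)-x_n):x\in\mathbb R^n\}$. On this space, the equilibrium condition $E\psi(\eta)-e_nr(s)+P=0$ says that $x$ is a critical point of
$$\sum_l\int_0^{\eta_l}\psi_l+\int_0^s r+P^\top x .$$
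This function is strongly convex in $x$, so the space contains exactly one equilibrium $(\eta^*,s^*)$.

Write $\eta=\eta^*+E^\top q$ and $s=s^*-q_n$, so that $y=\bar y\mathbf 1+\dot q$. The closed loop becomes
$$\begin{aligned}
&M\ddot q+D\dot q+E\big[\psi(\eta^*+E^\top q)-\psi(\eta^*)\big]=e_n\tilde w,\\
&\tilde w=p(-\dot q_n)+r(s^*-q_n)-r(s^*).
\end{aligned}\tag{4}$$
We measure the error with the Lyapunov function of [1],
$$V=\tfrac12\dot q^\top M\dot q+\sum_l\int_0^{(E^\top q)_l}\!\big[\psi_l(\eta_l^*+z)-\psi_l(\eta_l^*)\big]dz+\int_0^{-q_n}\!\big[r(s^*+z)-r(s^*)\big]dz. \tag{5}$$
Along (4),
$$\dot V=-\dot q^\top D\dot q+\dot q_n\,p(-\dot q_n)\le-\dot q_n^2/\Lambda. \tag{6}$$
We call $A(t)=\sqrt{V(t)}$ the *amplitude*.

### B. Performance criterion

Fix $\Gamma\ge1$. A trajectory is *admissible* if
$$M_i\in[1/\Gamma,\Gamma],\qquad D_i\in[0,\Gamma],\qquad \eta^*\in[-1,1]^m,\qquad V(0)\le1 .$$
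A forward time shift of an admissible trajectory is admissible. Since $\mathcal G$ is connected, $V$ is bounded above and below by constant multiples of $|q|^2+|\dot q|^2$. Thus the amplitude is equivalent to the distance from equilibrium.

**Definition 1 (Guaranteed rate).** For $a\in(0,1]$, the rate $\lambda(a)$ of a design at accuracy $a$ is the supremum of all $\lambda\ge0$ such that every admissible trajectory satisfies
$$A(t)\le\max\{2e^{-\lambda t}A(0),\ a\}\qquad\text{for all }t\ge0. \tag{7}$$

By (6), the value $\lambda=0$ always qualifies. The function $\lambda(a)$ is nondecreasing. Replacing the factor 2 by another number greater than 1 changes only the constants below.

## IV. Limits on the Convergence Rate of Monotone Designs

This section shows that the rates at different accuracies share a finite budget.

### A. The rate budget

**Theorem 1 (Rate budget).** *Let $\mathcal G$ be branching and let $a_0=1/(6\sqrt\Lambda)$. There are constants $\Gamma_0$ and $C$, depending only on $\mathcal G$ and $\Lambda$, such that the following hold for every $\Gamma\ge\Gamma_0$.*

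*1) Every design satisfies*
$$\int_0^{a_0}\sqrt{\lambda(a)}\,\frac{da}{a}\le C. \tag{8}$$
*In particular, $\lambda(a)\le C^2/\log^2(a_0/a)$ for $a<a_0$.*

*2) Every design of width $d$ has $\lambda(a)=0$ for $a\le a_0/d$.*

*3) If each $\psi_l$ has a $B$-Lipschitz derivative on $[-1,1]$, then $\lambda(a)\le CB^2a^2$ for $a\le a_0$.*

Linear edge laws are the case $B=0$. To prove the theorem, we find at each scale an operating point where all edge laws are nearly affine. We then choose inertias that hide one mode from the root, and show that this mode loses energy at a rate quadratic in the deviation from affinity.

**Remark 1 (Role of the uncertainty).** The proof chooses the inertias and the operating point after the design is fixed. The threshold $\Gamma_0$ makes the required inertias admissible. For the graph of Example 1, $\Gamma_0=\Lambda$ suffices. The coordinates of $\eta^*$ are chosen independently. On a tree they are always differences of node positions, while on a graph with cycles the proof uses the freedom $\eta(0)\in\mathbb R^m$.

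### B. Nearly affine windows

For $h\in(0,1]$ and $\beta\ge0$, we say that a design has an $(h,\beta)$-*window* if there are $\eta^*\in[-1,1]^m$ and $\kappa\in[1/\Lambda,\Lambda]^m$ such that
$$|\psi_l(\eta_l^*+z)-\psi_l(\eta_l^*)-\kappa_lz|\le\beta h\qquad\text{for all } l \text{ and all }|z|\le h/2. \tag{9}$$

**Lemma 1 (Summable flatness).** *Every design has $(2^{-j},\beta_j)$-windows for $j=0,1,\dots$ with $\sum_j\beta_j\le4m\Lambda$.*

*Proof.* Fix $l$. Let $S_j$ be the largest chord slope of $\psi_l$ over the dyadic subintervals of $[0,1]$ of length $2^{-j}$. A chord slope is the average of the slopes over the two halves, so $S_j$ is nondecreasing. Put
$$\beta_{l,j}=\sum_{i\ge1}2^{-i}(S_{j+i}-S_j).$$
Telescoping gives $\sum_j(S_{j+i}-S_j)\le i\Lambda$. Hence $\sum_j\beta_{l,j}\le2\Lambda$.

Let $[x_0,x_1]$ attain $S_j$, and put $F(x)=\psi_l(x)-\psi_l(x_0)-S_j(x-x_0)$. Then $F(x_0)=F(x_1)=0$. Take a dyadic rational $x\in(x_0,x_1)$. Each of $[x_0,x]$ and $[x,x_1]$ splits into dyadic intervals of distinct lengths $2^{-j-i}$ with $i\ge1$. The increment of $F$ over such an interval is at most $2^{-j-i}(S_{j+i}-S_j)$. Therefore both $F(x)$ and $-F(x)$ are at most $2^{-j}\beta_{l,j}$. By continuity this holds throughout $[x_0,x_1]$.

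Now take $\eta^*_l=(x_0+x_1)/2$, $\kappa_l=S_j$ and $\beta_j=2\sum_l\beta_{l,j}$. ∎

### C. Hidden modes

Let $L_\kappa=E\operatorname{diag}(\kappa)E^\top$. A *hidden mode* of $(\kappa,M)$ is a vector $v\ne0$ with $v_n=0$ and $L_\kappa v=\omega^2Mv$ for some $\omega$. We need one hidden mode, and we need all other modes to be uniformly visible from the root.

**Lemma 2 (Exactly one hidden mode).** *Let $\mathcal G$ be branching. There is a compact set $\mathcal H\subset[1/\Lambda,\Lambda]^m\times(0,\infty)^n$ that projects onto $[1/\Lambda,\Lambda]^m$, such that every $(\kappa,M)\in\mathcal H$ has exactly one hidden mode up to scalar multiples.*

The proof is in Appendix A. We choose $\Gamma_0$ so that all inertias occurring in $\mathcal H$ lie in $[1/\Gamma_0,\Gamma_0]$. For the rest of this section, constants depend only on $\mathcal G$ and $\Lambda$.

**Lemma 3 (Leakage to the root).** *Let $(\kappa,M)\in\mathcal H$ have hidden mode $v$, and let $\tilde w$ be as in (4). Suppose that*
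$$M\ddot q+L_\kappa q=e_n\tilde w+\rho(t),\qquad q(0)=0,\qquad \dot q(0)\in\mathbb Rv, \tag{10}$$
*where $|\rho(t)|\le\delta$ for all $t\ge0$. Then $|\dot q_n(t)|\le C\delta$ for all $t\ge0$.*

*Proof.* Normalize $v^\top Mv=1$ and put $x=q-vv^\top Mq$. Then $x_n=q_n$, $v^\top Mx=0$ and $x(0)=\dot x(0)=0$. Since $v^\top e_n=0$,
$$M\ddot x+L_\kappa x=e_n\tilde w+\rho-Mvv^\top\rho .$$
The function
$$U=\tfrac12\dot x^\top M\dot x+\tfrac12x^\top L_\kappa x+\int_0^{-x_n}[r(s^*+z)-r(s^*)]\,dz$$
is equivalent to $|x|^2+|\dot x|^2$ and satisfies
$$\dot U\le-\dot x_n^2/\Lambda+C\delta\sqrt U. \tag{11}$$
In particular, $\sqrt U$ grows by at most $C\delta$ over any interval of length at most one.

Fix $t$ and let $\|\cdot\|$ be the norm of $L^2(t,t+1)$. We claim that
$$U(t)\le C\big(\|\dot x_n\|^2+\delta^2\big). \tag{12}$$
Choose $k_r\in[1/\Lambda,\Lambda]$ with $r(s^*-x_n(t))-r(s^*)=-k_rx_n(t)$. On $[t,t+1]$ we have
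$$|\tilde w+k_rx_n|\le\Lambda|\dot x_n|+2\Lambda|x_n-x_n(t)|,$$
so $\|\tilde w+k_rx_n\|\le3\Lambda\|\dot x_n\|$. Let $\hat x$ solve $M\ddot{\hat x}+(L_\kappa+k_re_ne_n^\top)\hat x=0$ with the same data as $x$ at time $t$. Variation of constants gives $\|\dot{\hat x}_n\|\le C(\|\dot x_n\|+\delta)$. It remains to show that $|x(t)|+|\dot x(t)|\le C\|\dot{\hat x}_n\|$.

The tuples $(\kappa,M,v,k_r)$ range over a compact set, and both data vectors are $M$-orthogonal to $v$. By compactness and homogeneity, it suffices to show that $\dot{\hat x}_n\equiv0$ on $[t,t+1]$ forces zero data. The matrix $L_\kappa+k_re_ne_n^\top$ is positive definite. Hence $\hat x$ is a sum of sines and cosines with positive frequencies, whose coefficients lie in the eigenspaces of this matrix relative to $M$. If $\dot{\hat x}_n\equiv0$, each coefficient has zero $n$th entry, so it is zero or a hidden mode. The data are then multiples of $v$, and orthogonality makes them zero. This proves (12).

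Integrating (11), and using (12) and Young's inequality, gives
$$U(t+1)\le(1-c)U(t)+C\delta^2 .$$
Since $U(0)=0$, we obtain $U\le C\delta^2$ at integer times, and hence at all times. ∎

### D. Proof of Theorem 1

We first show that an $(h,\beta)$-window implies
$$\lambda(a_0h)\le C\beta^2. \tag{13}$$
Take $\eta^*$ and $\kappa$ from (9), and choose $M$ with $(\kappa,M)\in\mathcal H$. Set $D=0$, $s^*=0$ and $P=-E\psi(\eta^*)$. Start from $q(0)=0$, with $\dot q(0)$ along the hidden mode and $V(0)=h^2/(8\Lambda)$. This trajectory is admissible.

By (5) and (6), $(E^\top q)_l^2\le2\Lambda V\le h^2/4$ at all times. Thus the edges never leave the window, and (10) holds with $\delta=C\beta h$. Lemma 3 and the equality in (6) give
$$\dot V\ge-\Lambda\dot q_n^2\ge-C_1\beta^2V(0).$$
If $\beta>0$, then at time $T=3/(4C_1\beta^2)$ we still have $A(T)\ge A(0)/2>a_0h$. So (7) with $a=a_0h$ requires $2e^{-\lambda T}\ge1/2$, which is (13). If $\beta=0$, then $V$ is constant and $\lambda(a_0h)=0$.

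For 1), Lemma 1 and the monotonicity of $\lambda$ yield
$$\int_0^{a_0}\sqrt{\lambda(a)}\,\frac{da}a\le(\log2)\sum_{j\ge0}\sqrt{\lambda(a_02^{-j})}\le C\sum_{j\ge0}\beta_j\le C .$$
The pointwise bound follows because the integral is at least $\sqrt{\lambda(a)}\log(a_0/a)$.

For 2), each $\psi_l$ has at most $2d-1$ kinks. It is therefore affine on some subinterval of $[-1,1]$ of length $1/d$, which gives a $(1/d,0)$-window.

For 3), the choice $\eta^*=0$, $\kappa_l=\psi_l'(0)$ gives an $(h,Bh/8)$-window for every $h\le1$. ∎

## V. Multiscale Edge Feedback with Matching Guarantees

By (13), a rate $\lambda$ at amplitude $a$ requires a relative nonlinearity of order $\sqrt\lambda$ in every window of size comparable to $a$. This section shows that this amount of nonlinearity is enough, if different edges use incompatible frequencies.

### A. Structured controller design

A *profile* is a function $g:(0,\infty)\to(0,\infty)$ such that $g(a)$ is nondecreasing and $g(a)/\sqrt a$ is nonincreasing. Let $b_l$ be the $l$th prime. For a cutoff $N\in[1,\infty]$, define
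$$\Psi_l(z)=z+\sum_{k\ge0:\ b_l^k\le N}g(b_l^{-k})\,b_l^{-k}\sin(b_l^kz). \tag{14}$$
If $\sum_{k\ge0:\,2^k\le N}g(2^{-k})\le1/2$, then $\Psi_l$ is odd and its slopes lie in $[1/2,3/2]$.

In both designs below, $p$ and $r$ are arbitrary functions through the origin with slopes in $[1/\Lambda,\Lambda]$. They remain available for training.

**Controller Design 1 (Prescribed profile).** Take a profile with $\sum_{k\ge0}g(2^{-k})\le1/2$. Set $N=\infty$ and $\psi_l=\Psi_l$.

**Controller Design 2 (Width $d$).** Take $N=d$ and the constant profile $g=1/(2+2\log_2d)$. Let $\psi_l$ be the piecewise linear interpolant of $\Psi_l$ at the points $3j/d$, $|j|\le d$, with its two end pieces extended affinely.

Design 2 has width $d$ and edge slopes in $[1/2,3/2]$. Since $|\Psi_l''|\le2gd$, it satisfies
$$|\psi_l-\Psi_l|\le\tfrac18(3/d)^2\cdot2gd\le3g/d\qquad\text{on }[-3,3]. \tag{15}$$

### B. Convergence guarantees

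**Theorem 2 (Achievable rates).** *Let $\mathcal G$ be any connected graph, $\Lambda\ge2$ and $\Gamma\ge1$. There is $c\in(0,1]$, depending only on these data, such that every admissible trajectory satisfies*
$$V(t+1)\le\big(1-c\,g(A(t))^2\big)V(t) \tag{16}$$
*whenever $A(t)>0$ under Design 1, and whenever $A(t)\ge1/(cd)$ under Design 2. Consequently, $\lambda(a)\ge c\,g(a)^2/2$ for $0<a\le1$ under Design 1, and for $1/(cd)\le a\le1$ under Design 2.*

Together with Theorem 1, this determines the optimal rate and width.

**Corollary 1 (Sharpness).** *Let $\mathcal G$ be branching and $\Gamma\ge\Gamma_0$.*

*1) For a profile $g$, there exist a design and a number $c_g>0$ with $\lambda(a)\ge c_g\,g(a)^2$ on $(0,1]$ if and only if $\int_0^1g(a)\,da/a<\infty$.*

*2) For $a\le a_0/2$, the supremum of $\lambda(a)$ over all designs is $\Theta(1/\log^2(1/a))$. This order is attained with width $O(1/a)$, and any positive rate requires width greater than $a_0/a$.*

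*Proof.* Necessity in 1) follows from (8). Conversely, a finite integral implies $\sum_kg(2^{-k})<\infty$, so Design 1 applies to a constant multiple of $g$. For 2), combine parts 1) and 2) of Theorem 1 with Design 2 for $d=\lceil1/(ca)\rceil$. ∎

In particular, the order $1/\log^2(1/a)$ is attainable at each prescribed accuracy, but no single design attains it at all accuracies.

**Example 2 (One design for all accuracies).** For $\alpha\in(0,1]$, let $g(a)$ be a small multiple of $(4+\log(1/a))^{-1-\alpha}$ on $(0,1]$, and constant for $a\ge1$. Under Design 1, inequality (16) shows that $(4+\log(1/A))^{3+2\alpha}$ increases by at least a fixed amount per unit time. Hence
$$A(t)\le C\exp\big(-c\,t^{1/(3+2\alpha)}\big)$$
on all admissible trajectories, with constants that also depend on $\alpha$.

The rest of this section proves Theorem 2. We rescale trajectories that dissipate too little energy. In the limit, the nonlinear parts of the edge forces must cancel exactly, and the choice of distinct primes rules this out.

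### C. Rescaled edge laws

For $b\ge2$, let $\mathcal W_b$ be the class of functions
$$W(z)=\sum_{k\in I}\frac{\gamma(1/\omega_k)}{\omega_k}\Big[\sin(\omega_kz+\varphi_k)-\sin\varphi_k-\mathbb 1_{\{k<0\}}\,\omega_kz\cos\varphi_k\Big]. \tag{17}$$
Here $\omega_k=\theta b^k$ with $\theta\in[1,b]$, the set $I$ is an interval of integers, the phases $\varphi_k$ are arbitrary, and $\gamma$ is a profile with $\gamma(1)=1$. We call $W$ *rough* if $I$ is unbounded above.

**Lemma 4 (Regularity, compactness and rescaling).**

*1) The series (17) converges locally uniformly, and its partial sums are bounded by $C_b(1+z^2)$. Its sum is locally Hölder continuous with exponent $4/5$.*

*2) Every sequence in $\mathcal W_b$ has a subsequence that converges locally uniformly to an element of $\mathcal W_b$. The profile and index set of the limit are the pointwise limits of those along the subsequence.*

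*3) For $W\in\mathcal W_b$, $z_0\in\mathbb R$ and $h>0$, there is $\chi\in\mathbb R$ with*
$$W(z_0+hz)-W(z_0)=\chi z+h\gamma(h)\widetilde W(z), \tag{18}$$
*where $\widetilde W\in\mathcal W_b$ has frequencies $\{h\omega_k:k\in I\}$ and profile $\gamma(h\,\cdot)/\gamma(h)$.*

The proof is in Appendix B.

**Lemma 5 (No cancellation between edges).** *Let $W_l\in\mathcal W_{b_l}$, $l=1,\dots,m$, be rough with a common profile $\gamma$. Let $\zeta_l\in C^2(0,1)$ and $c_l\in\mathbb R$. Suppose that*
$$F(t)=\sum_lc_lW_l(\zeta_l(t))$$
*has a derivative that is locally Hölder continuous with exponent $4/5$. Then $\zeta_l$ is constant for every $l$ with $c_l\ne0$.*

*Proof.* Discard the indices with $c_l=0$, and suppose that some remaining $\zeta_l$ is nonconstant. Choose $t_0$ so that the set $\mathcal A=\{l:\dot\zeta_l(t_0)\ne0\}$ is as large as possible. This set is nonempty. By maximality and continuity, each $\zeta_l$ with $l\notin\mathcal A$ is constant near $t_0$.

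For $l\in\mathcal A$, put $\sigma_l=\dot\zeta_l(t_0)$. For bounded $\tau$ and $h\to0$,
$$\zeta_l(t_0+h\tau)=\zeta_l(t_0)+h\sigma_l\tau+O(h^2).$$
Parts 1) and 3) of Lemma 4 then give
$$W_l(\zeta_l(t_0+h\tau))=(\text{affine in }\tau)+h\gamma(h)\widetilde W_{l,h}(\sigma_l\tau)+O(h^{8/5}).$$
By hypothesis, $F(t_0+h\tau)$ is affine in $\tau$ up to $O(h^{9/5})$. For $h\le1$ we have $h\gamma(h)\ge h^{3/2}$. After division by $h\gamma(h)$, the sum $\sum_{l\in\mathcal A}c_l\widetilde W_{l,h}(\sigma_l\tau)$ is therefore affine in $\tau$ up to $O(h^{1/10})$.

Along a sequence $h\to0$, each $\widetilde W_{l,h}$ converges to some $Y_l\in\mathcal W_{b_l}$. The index set of $Y_l$ is all of $\mathbb Z$, because $W_l$ is rough and rescaling shifts its indices to the left without bound. A locally uniform limit of affine functions is affine, so $\sum_{l\in\mathcal A}c_lY_l(\sigma_l\tau)$ is affine.

Take Fourier transforms in the sense of tempered distributions. This can be done term by term, by part 1) of Lemma 4. On $(0,\infty)$, the transform of an affine function vanishes. On the same half-line, the transform of $c_lY_l(\sigma_l\tau)$ consists of a nonzero point mass at each point of the progression
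$$\{|\sigma_l|\theta_lb_l^k:k\in\mathbb Z\}.$$
Two progressions with distinct prime ratios share at most one point, since two common points would give $b_l^j=b_{l'}^{j'}$ with $j\ne0$. Hence some point belongs to exactly one of the progressions. Its mass cannot cancel, which is a contradiction. ∎

### D. Proof of Theorem 2

*Step 1: rescaling.* Suppose that no constant $c$ works in (16). After time shifts, there is a sequence of designs and admissible trajectories such that, with $A=A(0)\in(0,1]$ and $\varepsilon=g(A)\le1/2$,
$$\frac{V(0)-V(1)}{\varepsilon^2A^2}\to0,\qquad \frac1{AN}\to0 .$$
We suppress the sequence index. Put $\xi=q/A$ and $\zeta=E^\top\xi$. The edge slopes are at least $1/2$, so (5) gives $|\zeta_l|\le2$. By (6),
$$\|\dot\xi_n\|_{L^2(0,1)}=o(\varepsilon). \tag{19}$$
Since $p$ and $r$ are Lipschitz, it follows that $\tilde w/A=-k_r\xi_n(0)+o(\varepsilon)$ in $L^2(0,1)$, for some $k_r\in[1/\Lambda,\Lambda]$.

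The function $(\Psi_l(z)-z)/g(1)$ belongs to $\mathcal W_{b_l}$. Apply (18) with $h=A$, and use (15) in the case of Design 2. Uniformly for $|z|\le2$,
$$\frac{\psi_l(\eta_l^*+Az)-\psi_l(\eta_l^*)}{A}=\kappa_lz+\varepsilon W_l(z)+o(\varepsilon). \tag{20}$$
The functions $W_l\in\mathcal W_{b_l}$ have the common profile $g(A\,\cdot)/g(A)$. Their frequencies start at $A\le1$ and reach at least $AN/b_l$ when $N$ is finite. They are unbounded when $N=\infty$. Setting $z=1$ in (20) shows that $\kappa_l\in[\frac12-C\varepsilon,\frac32+C\varepsilon]$.

Equation (4) now reads
$$M\ddot\xi+D\dot\xi+L_\kappa\xi=-\varepsilon EW(\zeta)-k_r\xi_n(0)e_n+o(\varepsilon)\qquad\text{in }L^2(0,1). \tag{21}$$

*Step 2: passage to the limit.* By (4) and (6), the functions $\xi,\dot\xi,\ddot\xi$ are uniformly bounded on $[0,1]$. Pass to a subsequence along which $\xi$ converges in $C^1[0,1]$, each $W_l$ converges as in Lemma 4, and $M,D,\kappa,k_r,\varepsilon$ converge. Denote the limits by bars.

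The $\bar W_l$ are rough and have a common profile. The data $(\bar\xi(0),\dot{\bar\xi}(0))$ are nonzero because $V(0)=A^2$. By (19), $\bar\xi_n$ is constant. The integrated form of (21) shows that $\bar\xi\in C^2$ and
$$\bar M\ddot{\bar\xi}+\bar D\dot{\bar\xi}+L_{\bar\kappa}\bar\xi+\bar\varepsilon E\bar W(\bar\zeta)=-\bar k_r\bar\xi_ne_n. \tag{22}$$

By (20), $z(\bar\kappa_lz+\bar\varepsilon\bar W_l(z))\ge z^2/2$ for $|z|\le2$. If $\bar\xi$ were constant, multiplying (22) by $\bar\xi^\top$ would give $|\bar\zeta|^2/2+\bar k_r\bar\xi_n^2\le0$, and hence $\bar\xi=0$. So $\bar\xi$ is nonconstant. The set
$$\mathcal R=\{i:\bar\xi_i\text{ is constant on }[0,1]\}$$
therefore contains the root but not every node. We derive a contradiction in two cases.

*Step 3: the case $\bar\varepsilon>0$.* For $i\in\mathcal R$, row $i$ of (22) shows that $\sum_lE_{il}\bar W_l(\bar\zeta_l)$ is of class $C^2$. By Lemma 5, $\bar\zeta_l$ is constant on every edge at $i$. All neighbours of $i$ then belong to $\mathcal R$. Since $\mathcal G$ is connected, $\mathcal R$ contains every node, a contradiction.

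*Step 4: the case $\bar\varepsilon=0$.* Now (22) is linear and may have hidden modes, so we examine the terms of order $\varepsilon$ in (21). Define polynomials in a variable $X$ by
$$Z(X)=X^2M+XD+L_\kappa,\qquad \Delta=\det Z,\qquad Q_l=e_n^\top(\operatorname{adj}Z)Ee_l .$$
Their coefficients converge along the sequence. Let $\partial=d/dt$, and apply the operator $\partial\,e_n^\top\operatorname{adj}Z(\partial)$ to (21). In the sense of distributions on $(0,1)$,
$$\Delta(\partial)\dot\xi_n=-\varepsilon\sum_l\partial\,Q_l(\partial)\big[W_l(\zeta_l)\big]+o(\varepsilon).$$
By (19), the left side is $o(\varepsilon)$ against every test function. Dividing by $\varepsilon$ and passing to the limit gives
$$\sum_l\partial\,\bar Q_l(\partial)\big[\bar W_l(\bar\zeta_l)\big]=0. \tag{23}$$
Call an edge *active* if $\bar\zeta_l$ is nonconstant and $\bar Q_l$ is not the zero polynomial. Only active edges contribute to (23).

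We next show that an active edge exists. Since $\bar\kappa_l\ge1/2$, the vector $\pi=\bar Z(1)^{-1}e_n$ is entrywise positive by the fact in Section II-A. Summing the rows $i\notin\mathcal R$ of $\bar Z(1)\pi=e_n$ gives
$$\sum_{i\notin\mathcal R}(\bar M_i+\bar D_i)\pi_i+\sum_{l=\{i,j\}:\ i\notin\mathcal R,\ j\in\mathcal R}\bar\kappa_l(\pi_i-\pi_j)=0 .$$
The first sum is positive, so some edge $l$ leaving $\mathcal R$ has $(E^\top\pi)_l\ne0$. On this edge $\bar\zeta_l$ is nonconstant. By symmetry of $\bar Z(1)$, we also have $\bar Q_l(1)=\bar\Delta(1)(E^\top\pi)_l\ne0$. Thus this edge is active.

Let $\mu$ be the largest degree of $\bar Q_l$ over the active edges. Let $c_l$ be the coefficient of $X^\mu$ in $\bar Q_l$ for active edges, and put $c_l=0$ otherwise. Integrate (23) $\mu+1$ times. This expresses $\sum_lc_l\bar W_l(\bar\zeta_l)$ as a polynomial plus a linear combination of iterated integrals of the functions $\bar W_l(\bar\zeta_l)$, each integrated at least once. By Lemma 4, its derivative is locally Hölder continuous with exponent $4/5$. Lemma 5 makes $\bar\zeta_l$ constant whenever $c_l\ne0$. But some active edge has $c_l\ne0$. This contradiction proves (16).

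*Step 5: the rate.* Let $a$ be in the stated range and suppose that $A(t)>a$. Since $V$ is nonincreasing, (16) applies at all earlier integer times, with $g(A)\ge g(a)$. Hence
$$A(t)\le e^{-cg(a)^2\lfloor t\rfloor/2}A(0)\le2e^{-cg(a)^2t/2}A(0).$$
This is (7) with $\lambda=cg(a)^2/2$. ∎

## VI. Conclusion

For linear passive nodes on a branching graph with a wide enough inertia range, we have determined the rates that slope-bounded monotone edge laws can guarantee with one PI controller. The square root of the rate must be integrable over logarithmic scales of accuracy, and for squares of profiles this is the only restriction up to a constant factor. The ReLU architecture of [1] attains the optimal rate with the optimal order of neurons, in a setting where linear edge laws cannot guarantee convergence.

The constants come from compactness arguments, and their dependence on the size of the graph is not quantified. The construction needs freely designed edges, so it does not apply to the fixed sinusoidal flows of a power network. The worst-case time to reach accuracy $a$ also remains open: the proofs above place its optimal order between $\log^2(1/a)$ and $\log^3(1/a)$.

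## Appendix

### A. Proof of Lemma 2

We tune the inertias of two nodes against each other, and then give the other nodes small inertias one at a time.

*Setup.* Take a breadth-first spanning tree from the root. If it had only one childless node, every distance layer would be a single node and $\mathcal G$ would be a path rooted at an end. So it has at least two. Number the nodes so that 1 and 2 are childless and every non-root node has a smaller number than its parent.

Fix $\kappa$, and put $K=L_\kappa+e_ne_n^\top$ and $G=K^{-1}$. Then $G$ is entrywise positive and $Ge_n=\mathbf 1$. We will use the identity
$$(Kv)_i=\sum_{j\sim i}\kappa_{ij}(v_i-v_j)+\mathbb 1_{\{i=n\}}v_i. \tag{24}$$
Let $G_k$ be the leading $k\times k$ block of $G$, and let $T_k=\operatorname{diag}(M_1,\dots,M_k)G_k$.

A vector $f$ is an eigenvector of $T_n$ exactly when $v=Gf$ is an eigenvector of $K$ relative to $M$. Moreover, $v_n=\mathbf 1^\top f$. Hidden modes therefore correspond to the eigenvectors of $T_n$ whose entries sum to zero.

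We construct a compact interval $J\subset(0,\infty)$ and inertias $M_2,\dots,M_n>0$ such that the following holds for $k=2,\dots,n$.

> $(\mathrm H_k)$ For $M_1\in J$, the matrix $T_k$ has $k$ distinct real eigenvalues, with eigenvectors $f^1,\dots,f^k$ that depend continuously on $M_1$. The sums $\mathbf 1^\top f^j$ for $j\ge2$ never vanish on $J$, while $\mathbf 1^\top f^1$ has opposite signs at the endpoints of $J$.

This property persists under uniformly small continuous real perturbations of the matrix family, because simple real eigenvalues and their eigenvectors vary continuously.

*The case $k=2$.* We first show that $G_{11}>G_{12}$. Let $v=Ge_1>0$. If $v$ attains its maximum at a node $i\ne1$, then (24) and $(Kv)_i=0$ show that $i\ne n$ and that all neighbours of $i$ attain the maximum too. By connectivity, node 1 attains the maximum. If node 2 did as well, the maximum would propagate along the tree path from 2 to $n$, which avoids 1. This is impossible, so $G_{11}>G_{12}$. Likewise, $G_{22}>G_{12}$.

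Set $M_2=1$. The positive matrix $T_2$ has a simple Perron eigenvalue with eigenvector $f^2>0$. Its other eigenvector is orthogonal to the positive left Perron vector, so we can write it as $f^1=(1,-x)^\top$ with $x>0$. The eigenvalue equation gives
$$M_1(G_{11}-xG_{12})-(G_{22}-G_{12}/x)=0 .$$
The left side is strictly decreasing in $x$. Hence $x-1$ has the sign of $M_1(G_{11}-G_{12})-(G_{22}-G_{12})$. This is negative for small $M_1$ and positive for large $M_1$, which gives $J$ and $(\mathrm H_2)$.

*From $k-1$ to $k$.* First set $M_k=0$. Then $T_k$ has the eigenvalues of $T_{k-1}$, which are positive, with eigenvectors $(f^j,0)$. It also has the eigenvalue 0 with eigenvector $f=G_k^{-1}e_k$. We must show that $\mathbf 1^\top f\ne0$.

Extend $f$ by zeros to $\mathbb R^n$ and put $v=Gf$. Then $v_i=0$ for $i<k$, $v_k=1$, and $(Kv)_i=0$ for $i>k$. A negative minimum of $v$ could occur only at nodes $i>k$. By (24) it would spread to all their neighbours, contradicting connectivity. Thus $v\ge0$.

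If $v_i=0$ at a node $i>k$, then (24) forces $v$ to vanish at all its neighbours. All nodes on the tree path from $n$ to $k$, other than $k$, have numbers greater than $k$. So $v_n=0$ would imply $v_k=0$, which is false. Hence $\mathbf 1^\top f=v_n>0$. Property $(\mathrm H_k)$ therefore holds at $M_k=0$, and it persists for a sufficiently small $M_k>0$.

*Compactness.* With $J$ and $M_2,\dots,M_n$ fixed, $(\mathrm H_n)$ persists for all slope vectors in a compact neighbourhood $\mathcal U$ of $\kappa$ in $[1/\Lambda,\Lambda]^m$. The eigenvectors are jointly continuous on $\mathcal U\times J$. The subset where $\mathbf 1^\top f^1=0$ is compact, and it projects onto $\mathcal U$ by the intermediate value theorem. Each of its points has exactly one hidden mode up to scaling. Finitely many such neighbourhoods cover $[1/\Lambda,\Lambda]^m$, and we take $\mathcal H$ to be the union of the corresponding sets. ∎

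### B. Proof of Lemma 4

*1)* For $k\ge0$ we have $\omega_k\ge1$ and $\gamma(1/\omega_k)\le1$. The $k$th term of (17) is bounded by $2/\omega_k$. Its increment between $z$ and $z'$ is at most
$$\min\{|z-z'|,\ 2/\omega_k\}\le2\,\omega_k^{-1/5}|z-z'|^{4/5}.$$
For $k<0$ we have $\omega_k\le1$ and $\gamma(1/\omega_k)\le\omega_k^{-1/2}$. The $k$th term is bounded by $\sqrt{\omega_k}\,z^2/2$, and its derivative by $\sqrt{\omega_k}\,|z|$. All these bounds are summable geometric sequences, uniformly over $\mathcal W_b$.

*2)* For every profile, $\log\gamma$ is $\frac12$-Lipschitz as a function of $\log a$. Profiles with $\gamma(1)=1$ therefore form a compact set under locally uniform convergence on $(0,\infty)$. By a diagonal argument, choose a subsequence along which the profile, $\theta$, every phase modulo $2\pi$, and every indicator $\mathbb 1_{\{k\in I\}}$ converge. Each term of (17) then converges locally uniformly. The bounds in part 1) give the same for the sum.

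*3)* We have
$$\frac{\gamma(1/\omega_k)}{\omega_k}=h\gamma(h)\,\frac{\tilde\gamma\big(1/(h\omega_k)\big)}{h\omega_k},\qquad \tilde\gamma=\frac{\gamma(h\,\cdot)}{\gamma(h)},$$
and $\tilde\gamma$ is a profile with $\tilde\gamma(1)=1$. Define $\widetilde W$ by (17) with this profile, the frequencies $h\omega_k$ and the phases $\varphi_k+\omega_kz_0$, shifting the indices so that the new $\theta$ lies in $[1,b)$. Corresponding terms of $W(z_0+hz)-W(z_0)$ and $h\gamma(h)\widetilde W(z)$ differ by a multiple of $z$. Both series converge, so their difference is a multiple of $z$ as well. ∎
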